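# A Short Proof of the $\sqrt T$ Regret Bound for Policy Gradient in Infinite-Horizon Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganesh, Mondal and Aggarwal bound the expected regret of a Hessian-aided policy gradient algorithm by $T\sqrt{\epsilon_{\rm bias}}+\tilde{\mathcal O}(\sqrt T)$ in ergodic average reward Markov Decision Processes (MDPs). We give a self-contained proof of about one page, for the same algorithm and assumptions, with a smaller remainder. It has two steps. The first, due to Naskar et al., is that the assumptions make every policy in the class $\sqrt{\epsilon_{\rm bias}}$-optimal. The second sums the Bellman equation over $\sqrt T$ blocks of time, which removes the perturbation analysis of value functions. Since the first step shows that the theorem certifies no learning, we also prove, separately, a $\tilde{\mathcal O}(\sqrt T)$ bound that does. It uses simpler estimators and needs gradient domination only on a superlevel set.

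## 1 INTRODUCTION

In average reward Reinforcement Learning (RL), a learner follows a single trajectory of an unknown MDP and is compared with the best long-run reward rate. When the state space is large, it is natural to search a parametrized class of policies by Policy Gradient (PG) steps. For general parametrizations, Bai et al. (2024) obtained $\tilde{\mathcal O}(T^{3/4})$ regret, up to an approximation term. The main theorem of Ganesh, Mondal and Aggarwal (2025, Theorem 2), hereafter GMA, lowers this to $\tilde{\mathcal O}(\sqrt T)$.

Their argument is long. It involves bias and variance bounds for three estimators, two comparisons with imaginary MDPs, an auxiliary smooth objective, two recursions, and a perturbation analysis of value functions. This raises a question.

> *How much of this machinery does the theorem need?*

We show that it needs none of it. The full proof consists of the standard identities derived in Section 2 and the two lemmas of Section 4.1. The appendices contain additional results and are not used in it.

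### 1.1 Related Works

| Route to GMA's Theorem 2 | Analysis of estimators and momentum | Perturbation of value functions |
|---|---|---|
| GMA | Needed | Needed |
| Naskar et al. (2026), combined with GMA's Lemma 4 | Not needed | Needed |
| Section 4.1 (this paper) | Not needed | Not needed |

*Table 1: Ingredients of the available proofs.*

**Regret with Parametrized Policies:** Bai et al. (2024) and GMA convert optimality gaps into regret by showing that the value function changes little between epochs, following Wei et al. (2020). Ganesh and Aggarwal (2025) reach the $\sqrt T$ rate in unichain MDPs with a different, actor-critic algorithm.

**Uniform Gradient Domination:** The closest work is Naskar et al. (2026, Theorem 3.5 and Corollary 3.6). Using the variational principle of Ekeland (1974), they show that the usual assumptions, imposed on all of $\mathbb R^d$, force $J^*-J(\theta)\le\sqrt{\epsilon_{\rm bias}}$ for every $\theta$. **Our Lemma 1 is their result.** We reprove it by an elementary penalization, as in Hiriart-Urruty (1983).

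Their corollary concerns fixed policies, whereas regret counts rewards collected while the policy changes. The shortest proof that we can assemble from the literature therefore adds GMA's Lemma 4. The proof of that lemma (their Appendix E) truncates the series for the value function and then perturbs the average reward, the reward vector and each power of the transition matrix.

**Variance Reduction and Local Conditions:** The Hessian-aided update comes from Salehkaleybar et al. (2022) and Fatkhullin et al. (2023), and Appendix C follows the outline of the latter's analysis. Gradient domination on a level set is studied by Masiha et al. (2026), who also discuss earlier variance-reduced methods under local conditions. Weissmann et al. (2024) show that stochastic gradient iterates remain in such a region with high probability.

### 1.2 Technical Novelty and Contributions

- **A proof without perturbation of value functions.** We hold one value function fixed on each block of $\sqrt T$ steps, so two value functions are never compared. Freezing a slow parameter is a familiar device in stochastic approximation. Here it gives GMA's theorem in full (Theorem 1).
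- **GMA's other regret theorem.** One more identity gives their $\tilde{\mathcal O}(T^{2/3})$ bound without its extra smoothness hypothesis. It also makes the remainder in Theorem 1 logarithmic (Theorem 2).
- **A bound that certifies learning.** With estimators that use one reward per trajectory, the same update has $\tilde{\mathcal O}(\sqrt T)$ regret under a local hypothesis that allows a poor initial policy (Theorem 3). This proof does not rely on the conclusion of Lemma 1.

## 2 SETUP

The MDP has finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, a transition kernel $P$ and an arbitrary initial distribution.

**Assumption 1.** Each policy induces an irreducible, aperiodic chain on $\mathcal S$.

Write $d^\pi$ for the stationary distribution of a policy $\pi$ and $J^\pi$ for its average reward. Let $\pi^*$ be optimal, with value $J^*$. With $r_t=r(s_t,a_t)$, the regret is
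$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}(J^*-r_t).$$
Throughout, $T\ge2$ and $\mathcal O(\cdot)$ hides only absolute constants.

The policies $\pi_\theta$, $\theta\in\mathbb R^d$, are positive and differentiable in $\theta$. Their score, transition matrix, expected reward vector and average reward are denoted by $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$, $P_\theta$, $r_\theta$ and $J(\theta)$.

**Definition 1.** The mixing time of $\pi_\theta$ is the least $t\ge1$ at which every row of $P_\theta^t$ is within $1/4$ of $d^{\pi_\theta}$. Its supremum over $\theta$ is $t_{\rm mix}$. The distance may be total variation or $\ell_1$.

Let $\operatorname{sp}(u)=\max u-\min u$. At the mixing time, any two rows are within $1/2$ in total variation, so that power of $P_\theta$ halves the span. No stochastic matrix increases the span. Hence
$$\operatorname{sp}(P_\theta^tu)\le2^{-\lfloor t/t_{\rm mix}\rfloor}\operatorname{sp}(u).\tag{1}$$
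The value function $V^\theta=\sum_{t\ge0}(P_\theta^tr_\theta-J(\theta))$ therefore has $\operatorname{sp}(V^\theta)\le2t_{\rm mix}$. The advantage function is
$$A^\theta(s,a)=r(s,a)-J(\theta)+\sum_{s'}P(s'|s,a)V^\theta(s')-V^\theta(s).\tag{2}$$
It satisfies $|A^\theta|\le3t_{\rm mix}$ and the Bellman equation $\sum_a\pi_\theta(a|s)A^\theta(s,a)=0$.

Averaging (2) under the stationary law of any policy $\pi$ cancels the value terms. This gives the performance difference identity
$$J^\pi-J(\theta)=\sum_sd^\pi(s)\sum_a\pi(a|s)A^\theta(s,a).\tag{3}$$
Now take $\pi=\pi_\phi$. The inner sum is differentiable in $\phi$ and vanishes at $\phi=\theta$, and $d^{\pi_\phi}$ is continuous in $\phi$. So $J$ is differentiable, and we recover the formula of Sutton et al. (1999):
$$\nabla J(\theta)=\mathbb E_{s\sim d^{\pi_\theta},\,a\sim\pi_\theta}\big[A^\theta(s,a)\psi_\theta(s,a)\big].\tag{4}$$

## 3 ALGORITHMS

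**Hessian-aided PG (GMA's Algorithm 3):** The method starts from arbitrary $\theta_0,\theta_1$ and $d_0=0$, and runs $K=T/H$ epochs of length $H$. Epoch $k$ has three steps.

1. Play $\pi_{\theta_k}$ for $H/2$ steps and form a gradient estimate $g_k$.
2. Draw $\hat\theta_k$ uniformly from the segment $[\theta_{k-1},\theta_k]$. Play $\pi_{\hat\theta_k}$ for $H/2$ steps and form a Hessian estimate $\mathcal B_k$.
3. With $v_k=\mathcal B_k(\theta_k-\theta_{k-1})$ and the convention $0/\|0\|=0$, set
$$d_k=(1-\eta_k)(d_{k-1}+v_k)+\eta_kg_k,\qquad \theta_{k+1}=\theta_k+\gamma_k\frac{d_k}{\|d_k\|}.\tag{5}$$

GMA choose $\gamma_k=\frac{6G}{\mu(k+2)}$, with $G,\mu$ as in Section 4. They take $\eta_k=\frac2{k+2}$ and $H=63t_{\rm mix}t_{\rm hit}(\log_2T)^2$, where $t_{\rm hit}=\sup_{\theta,s}1/d^{\pi_\theta}(s)$. Our proof holds for all estimators, so we do not need their formulas for $g_k$ and $\mathcal B_k$.

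**PG with Implicit Gradient Transport (GMA's Algorithm 1):** This method takes normalized steps of the same lengths $\gamma_k$. Throughout epoch $k$ it plays the parameter
$$\tilde\theta_k=\theta_k+\tfrac{1-\eta_k}{\eta_k}(\theta_k-\theta_{k-1}).$$
Here $\eta_k=(\frac2{k+2})^{4/5}$ and $H=63t_{\rm mix}t_{\rm hit}(\log_2T)^2T^{1/6}$.

**Last-Reward Variant (used only in Theorem 3):** Let $n=1+\lceil2t_{\rm mix}\log_2T\rceil$. For an $n$-step trajectory of $\pi_\theta$, indexed from $0$, put
$$Z=\sum_{t=0}^{n-1}\psi_\theta(s_t,a_t),\qquad g=r_{n-1}Z,\qquad\mathcal B=r_{n-1}\big(ZZ^\top+\nabla_\theta Z\big).\tag{6}$$
These are the likelihood-ratio estimators (Williams, 1992; Shen et al., 2019) applied to the last reward alone.

The variant runs steps 1–3 with these estimators, $\theta_0=\theta_1$, $\eta_k=1/k$, $H=2n$ and $K=\lceil T/H\rceil$, and stops at time $T$. Given constants $\kappa,c$, and $G,B$ from Assumption 2, define
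$$L=3nG^2+\sqrt n\,B,\qquad M=\kappa^2L,\qquad k_0=\lceil M\sqrt K/c\rceil.$$
The step sizes are $\gamma_k=0$ for $k\le k_0$ and $\gamma_k=2\kappa/(k+1)$ for $k>k_0$.

## 4 MAIN RESULTS

The remaining assumptions are those of GMA. Each is imposed for all $\theta\in\mathbb R^d$. Define
$$F(\theta)=\mathbb E_{s\sim d^{\pi_\theta},\,a\sim\pi_\theta}[\psi_\theta\psi_\theta^\top],\qquad\omega_\theta^*=F(\theta)^\dagger\nabla J(\theta).$$

**Assumption 2.** For all $(s,a)$: (a) $\|\psi_\theta(s,a)\|\le G$, and (b) $\|\nabla^2\log\pi_\theta(a|s)\|\le B$.

**Assumption 3.** $\mathbb E_{s\sim d^{\pi^*},\,a\sim\pi^*}\big[(A^\theta(s,a)-\psi_\theta(s,a)^\top\omega^*_\theta)^2\big]\le\epsilon_{\rm bias}$.

**Assumption 4.** $F(\theta)\succeq\mu I$ for a constant $\mu>0$.

**Remark 1.** Two displays in GMA, for $F$ and for the regression defining $\omega_\theta^*$, print $a\sim\pi^*$ in place of the standard $a\sim\pi_\theta$. We use the formula $\omega^*_\theta=F^\dagger\nabla J$, which they state and use in their proof. Of $F$ we need only $\mu I\preceq F\preceq G^2I$, which holds under either reading. In particular, $\mu\le G^2$.

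**Theorem 1 (Regret of Hessian-aided PG).** *Let Assumptions 1, 2(a), 3 and 4 hold, and let $\gamma_k=\frac{6G}{\mu(k+2)}$. For any $\theta_0,\theta_1,H,\{\eta_k\}$ and any estimators, Hessian-aided PG satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le T\sqrt{\epsilon_{\rm bias}}+\Big(8+\frac{216\,G^2}{\mu}\ln T\Big)t_{\rm mix}\sqrt T.$$

GMA's Theorem 2 has the same leading term, and its remainder is
$$\mathcal O\bigg(\sqrt{|\mathcal A|T}\,\Big[\frac{G^2t_{\rm mix}\log T}{\mu}+\frac{G^4t_{\rm hit}t_{\rm mix}^2(\log T)^{3/2}}{\mu^2}+\frac{(BG+G^3)t_{\rm mix}\log T}{\mu^2}\Big]\bigg).$$
Since $\mu\le G^2$, the first of these three terms already dominates ours. Theorem 1 thus implies their theorem, with its stated dependence on every parameter.

**Theorem 2 (Logarithmic remainder and gradient transport).** *Under the hypotheses of Theorem 1, the quantity $\mathbb E[\mathrm{Reg}_T]-T\sqrt{\epsilon_{\rm bias}}$ is at most*

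- *$\mathcal O(G^2\mu^{-1}t_{\rm mix}^2\log T)$ for Hessian-aided PG;*
- *$\mathcal O(G^2\mu^{-1}t_{\rm mix}^2T^{2/3})$ for PG with Implicit Gradient Transport, tuned as in Section 3.*

The second bound is dominated by the last term in GMA's Theorem 1, so that theorem follows as well. The proof is in Appendix A.

**Theorem 3 (Regret under a local hypothesis).** *Let Assumptions 1 and 2 hold. Let $c\in(0,1]$, $\kappa\ge1/G$ and $\epsilon_{\rm bias}\ge0$. Suppose that*
$$J^*-J(\theta)\le\sqrt{\epsilon_{\rm bias}}+\kappa\|\nabla J(\theta)\|\tag{7}$$
*whenever $J(\theta)\ge J(\theta_1)-c$. Then the last-reward variant satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le T\sqrt{\epsilon_{\rm bias}}+\mathcal O\Big(\frac{\kappa^2}{c}\big[G^2(t_{\rm mix}\log T)^{3/2}+Bt_{\rm mix}\log T\big]\sqrt T\Big).$$

The proof is in Appendices B and C. The bound involves neither $t_{\rm hit}$ nor $|\mathcal A|$. If Assumptions 3 and 4 hold on the superlevel set alone, the first display in the proof of Lemma 1 gives (7) there with $\kappa=G/\mu$. We make no claim about GMA's own estimators under this weaker hypothesis (see Remark 3).

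**Remark 2.** The local hypothesis allows a poor initial policy. Take one state and two actions with rewards $1$ and $0$, and play the first with probability $1/(1+e^{-\theta})$. Then $J^*=1$, $G=1$ and $J'=J(1-J)$. The hypothesis holds with $\theta_1=0$, $c=1/4$, $\kappa=4$ and $\epsilon_{\rm bias}=0$, while staying at $\theta_1$ has expected regret $T/2$.

### 4.1 Proof of Theorem 1

**Lemma 1** (Naskar et al., 2026). *Under Assumptions 1, 2(a), 3 and 4, $J^*-J(\theta)\le\sqrt{\epsilon_{\rm bias}}$ for every $\theta\in\mathbb R^d$.*

*Proof.* We begin with the usual gradient domination bound (Ding et al., 2022). By (3), Jensen's inequality and the assumptions, for every $\theta$,
$$J^*-J(\theta)=\mathbb E_{s\sim d^{\pi^*},\,a\sim\pi^*}[A^\theta(s,a)]\le\sqrt{\epsilon_{\rm bias}}+G\|\omega_\theta^*\|\le\sqrt{\epsilon_{\rm bias}}+\frac G\mu\|\nabla J(\theta)\|.$$

Fix $\theta$ and $\alpha>0$. Since $J$ is continuous and nonnegative, the function $y\mapsto J(y)+\alpha\|y-\theta\|$ attains its minimum at some $z$. Comparing with $y=\theta$ gives $J(z)\le J(\theta)$. The triangle inequality gives $J(y)\ge J(z)-\alpha\|y-z\|$ for all $y$, so $\|\nabla J(z)\|\le\alpha$. Applying the display above at $z$,
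$$J^*-J(\theta)\le J^*-J(z)\le\sqrt{\epsilon_{\rm bias}}+G\alpha/\mu.$$
Let $\alpha\downarrow0$. ∎

**Lemma 2.** *Let Assumptions 1 and 2(a) hold. Suppose that a learner chooses $\phi_t$ from the past, possibly at random, and plays $a_t\sim\pi_{\phi_t}(\cdot|s_t)$. Suppose that $\sum_{t=1}^{T-1}\|\phi_t-\phi_{t-1}\|\le\Lambda$ always holds, where two fixed indices may be left out of the sum. Then*
$$\mathbb E\sum_{t=0}^{T-1}\big(J(\phi_t)-r_t\big)\le(8+12G\Lambda)\,t_{\rm mix}\sqrt T.$$

*Proof.* The function $\phi\mapsto\sum_a\pi_\phi(a|s)A^\theta(s,a)$ vanishes at $\theta$. Its gradient $\sum_a\pi_\phi\psi_\phi A^\theta$ has norm at most $3Gt_{\rm mix}$. Together with (3), this gives
$$\Big|\sum_a\pi_\phi(a|s)A^\theta(s,a)\Big|\le3Gt_{\rm mix}\|\phi-\theta\|,\qquad|J(\phi)-J(\theta)|\le3Gt_{\rm mix}\|\phi-\theta\|.\tag{8}$$

Let $m=\lceil\sqrt T\rceil$. Start a new block of time at each multiple of $m$ and at the two omitted indices. There are at most $m+2\le4\sqrt T$ blocks, each of length at most $m\le2\sqrt T$.

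Fix a block $I$. Let $\theta$ be its first parameter and $\Lambda_I$ the distance the parameter travels inside it. For $t\in I$, both $\theta$ and $\phi_t$ are determined before $a_t$ is drawn. Hence (2) and (8) give
$$\mathbb E[J(\phi_t)-r_t]\le\mathbb E\big[V^\theta(s_{t+1})-V^\theta(s_t)\big]+6Gt_{\rm mix}\,\mathbb E[\Lambda_I].$$
Over $t\in I$, the first term telescopes to at most $2t_{\rm mix}$. The block thus contributes at most $2t_{\rm mix}+12Gt_{\rm mix}\sqrt T\,\mathbb E[\Lambda_I]$. Sum over the blocks and use $\sum_I\Lambda_I\le\Lambda$. ∎

*Proof of Theorem 1.* The algorithm plays $\theta_1,\hat\theta_1,\theta_2,\hat\theta_2,\dots$ in turn. Leave out the switches into and out of $\hat\theta_1$, which occur at times $H/2$ and $H$. For $k\ge2$,
$$\|\hat\theta_k-\theta_k\|\le\gamma_{k-1},\qquad\|\theta_{k+1}-\hat\theta_k\|\le\gamma_{k-1}+\gamma_k.$$
So Lemma 2 applies with $\Lambda=3\sum_{k=1}^{K-1}\gamma_k\le18(G/\mu)\ln T$. Finally,
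$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}\big(J^*-J(\phi_t)\big)+\sum_{t=0}^{T-1}\big(J(\phi_t)-r_t\big).\tag{9}$$
Lemma 1 bounds the first sum by $T\sqrt{\epsilon_{\rm bias}}$, and Lemma 2 bounds the expectation of the second. ∎

## 5 CONCLUSION

GMA's regret theorem follows from two facts: its assumptions make every policy nearly optimal, and its algorithm travels only a logarithmic distance after the first epoch. The estimators and the momentum begin to matter once gradient domination is assumed only locally. In that setting, the same update with last-reward estimators retains the $\tilde{\mathcal O}(\sqrt T)$ rate. This variant needs $t_{\rm mix},G,B,\kappa$ and $c$ as inputs, and removing that requirement is left for future work.

## A Proof of Theorem 2

We sharpen Lemma 2 with a classical perturbation identity (cf. Schweitzer, 1968). Put $W=V^\phi-V^\theta$ and $u(s)=\sum_a\pi_\phi(a|s)A^\theta(s,a)$. Subtract (2) at $\phi$ from (2) at $\theta$, and average over $a\sim\pi_\phi$. The result is
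$$W=u+P_\phi W+J(\theta)-J(\phi).$$
Iterating $t_{\rm mix}$ times and using (1) gives $\operatorname{sp}(W)\le t_{\rm mix}\operatorname{sp}(u)+\operatorname{sp}(W)/2$. By (8),
$$\operatorname{sp}(W)\le12Gt_{\rm mix}^2\|\phi-\theta\|.$$
At the two omitted indices we use instead the trivial bound $\operatorname{sp}(W)\le4t_{\rm mix}$.

Shift all value functions to vanish at one fixed state, which leaves (2) unchanged. In the setting of Lemma 2,
$$\begin{aligned}\mathbb E\sum_t\big(J(\phi_t)-r_t\big)&=\mathbb E\sum_t\big[V^{\phi_t}(s_{t+1})-V^{\phi_t}(s_t)\big]\\&\le4t_{\rm mix}+\mathbb E\sum_{t\ge1}\operatorname{sp}(V^{\phi_t}-V^{\phi_{t-1}})\le12t_{\rm mix}+12Gt_{\rm mix}^2\Lambda.\end{aligned}$$

For Hessian-aided PG, $\Lambda\le18(G/\mu)\ln T$. For Implicit Gradient Transport, leave out the first switch. For $k\ge2$,
$$\|\tilde\theta_{k+1}-\tilde\theta_k\|\le\frac{\gamma_k}{\eta_{k+1}}+\frac{\gamma_{k-1}}{\eta_k}=\mathcal O(G\mu^{-1}k^{-1/5}).$$
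Since $K\le T^{5/6}$, we get $\Lambda=\mathcal O(G\mu^{-1}T^{2/3})$. Both claims follow from (9), Lemma 1 and $\mu\le G^2$. ∎

## B Details of the Last-Reward Estimators

Let $f_s(\theta)=(P_\theta^{n-1}r_\theta)(s)$ be the expected last reward of a trajectory started at $s$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 3.** *Under Assumptions 1 and 2, the estimators (6) satisfy the following for every $\theta$ and every starting state $s$.*

*(a) $\mathbb E[g]=\nabla f_s(\theta)$ and $\mathbb E[\mathcal B]=\nabla^2f_s(\theta)$.*

*(b) $\|g\|_{L^2}\le G\sqrt n$, and $\|\mathcal Bu\|_{L^2}\le L\|u\|$ for all $u\in\mathbb R^d$. In particular, $f_s$ is $L$-smooth.*

*(c) $|f_s(\theta)-J(\theta)|\le\delta:=2/T^2$ and $\|\nabla f_s(\theta)-\nabla J(\theta)\|\le\beta:=24Gn/T^2$.*

*Proof.* (a) The probability $p$ of a trajectory satisfies $\nabla p=pZ$. Differentiate the finite sum $f_s=\sum p\,r_{n-1}$ twice.

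(b) The scores $\psi_t=\psi_\theta(s_t,a_t)$ are martingale differences, so $Z_t=\sum_{i<t}\psi_i$ has $\mathbb E\|Z_t\|^2\le tG^2$. This bounds $g$. Squaring the inequality $\|Z_{t+1}\|^2\le\|Z_t\|^2+G^2+2Z_t^\top\psi_t$ and taking expectations gives
$$\mathbb E\|Z_{t+1}\|^4\le\mathbb E\|Z_t\|^4+(6t+1)G^4.$$
Hence $\mathbb E\|Z\|^4\le3n^2G^4$.

Let $\|u\|=1$. Given the history up to $s_t$, the vector $\nabla^2\log\pi_\theta(a_t|s_t)u$ has mean $-\mathbb E[\psi_t\psi_t^\top|s_t]u$, of norm at most $G^2$. After centering, these vectors are orthogonal in $L^2$, each with $L^2$ norm at most $B$. Therefore
$$\|\mathcal Bu\|_{L^2}\le\sqrt3\,nG^2+nG^2+\sqrt n\,B\le L.$$

(c) Let $\lambda=2^{-1/t_{\rm mix}}$, so that $\lambda\ge1/2$ and $\lambda^{n-1}\le T^{-2}$. By (1), every function $h$ on $\mathcal S$, with stationary mean $\bar h$, satisfies
$$|P_\theta^th(s)-\bar h|\le2\lambda^t\operatorname{sp}(h).\tag{10}$$
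Taking $h=r_\theta$ proves the first claim. It also shows that $b_j(s,a)=\mathbb E[r_j|s_0=s,a_0=a]-J(\theta)$ has $|b_j|\le4\lambda^j$.

Define $h_j(s)=\sum_a\pi_\theta(a|s)b_j(s,a)\psi_\theta(s,a)$, so that $\|h_j(s)\|\le4G\lambda^j$. Scores have conditional mean zero, and $\sum_jb_j=A^\theta+V^\theta$. So (4) and the Markov property give, respectively,
$$\nabla J(\theta)=\sum_{j\ge0}\bar h_j,\qquad\nabla f_s(\theta)=\mathbb E\big[(r_{n-1}-J(\theta))Z\big]=\sum_{j<n}P_\theta^{\,n-1-j}h_j(s).$$
By (10), applied in each unit direction, corresponding terms with $j<n$ differ by at most $16G\lambda^{n-1}$. The remaining terms total at most $4G\lambda^n/(1-\lambda)\le8Gt_{\rm mix}\lambda^n$. Since $t_{\rm mix}\le n$, the whole difference is at most $24Gn\lambda^{n-1}\le\beta$. ∎

**Remark 3 (Why the estimators are replaced).** GMA's gradient estimator uses the same actions in the advantage estimate and in the score. The resulting bias exceeds the $\tilde{\mathcal O}(T^{-4})$ stated in their Lemma 2(b).

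To see this, take one state, $r\equiv1$, $N=7\log_2T$ and trajectory length $\ell=63(\log_2T)^2$. Their sub-trajectories start at the fixed times $t_j=2N(j-1)$ for $j=1,\dots,i$, where $i\ge2$. Their estimator becomes
$$\frac{N}{i(\ell-N)}\sum_{t=N}^{\ell-1}\sum_{j=1}^i\Big(\frac{\mathbf 1\{a_{t_j}=a_t\}}{\pi_\theta(a_t)}-1\Big)\psi_\theta(a_t).$$
The terms with $t\ne t_j$ have mean zero, so the expectation is $\frac{i-1}{i}\cdot\frac N{\ell-N}\sum_a\psi_\theta(a)$. For the logistic policy at a fixed $\theta\neq0$, this has order $1/\log T$, although $\nabla J=0$. Theorems 1 and 2 are unaffected, since they use no property of the estimators.

## C Proof of Theorem 3

It suffices to prove a remainder of $\mathcal O(M\sqrt{nT}/c)$. Since $\kappa G\ge1$, we have $\kappa L\ge3nG$ and $M\ge3n\kappa G\ge1$. If $T<2n$, the bound $\mathrm{Reg}_T\le T$ is enough. So assume $T\ge2n$, which gives $K\le T/n$.

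**Gradient error.** For $k<K$, let $e_k=d_k-\nabla J(\theta_k)$. With $\eta_k=1/k$, recursion (5) sums to
$$ke_k=\sum_{j\le k}\big[g_j-\nabla J(\theta_j)\big]+\sum_{j\le k}(j-1)\big[v_j-\nabla J(\theta_j)+\nabla J(\theta_{j-1})\big].$$
Condition each bracket on the history at the start of its half-epoch, before $\hat\theta_j$ is drawn, and let $s$ be the state at that time. By Lemma 3(a), $g_j$ has conditional mean $\nabla f_s(\theta_j)$. Averaging the Hessian along the segment shows that $v_j$ has conditional mean $\nabla f_s(\theta_j)-\nabla f_s(\theta_{j-1})$. By Lemma 3(c), the two brackets therefore have conditional means of norm at most $\beta$ and $2\beta$, whatever $s$ is.

Within each sum, the centered terms are orthogonal. Since $(j-1)\|\theta_j-\theta_{j-1}\|\le2\kappa$, Lemma 3(b) yields
$$\|e_k\|_{L^2}\le\frac{G\sqrt n+2\kappa L}{\sqrt k}+k\beta=\mathcal O\Big(\frac{\kappa L}{\sqrt k}\Big),\tag{11}$$
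where we used $k\beta\le24G/T$.

**One step.** As in the analysis of normalized updates by Cutkosky and Mehta (2020),
$$\nabla J(\theta_k)^\top\frac{d_k}{\|d_k\|}\ge\|d_k\|-\|e_k\|\ge\|\nabla J(\theta_k)\|-2\|e_k\|.$$
Apply the $L$-smoothness of $f_s$, for any fixed $s$, and pass to $J$ by Lemma 3(c). This gives
$$J(\theta_{k+1})\ge J(\theta_k)+\gamma_k\|\nabla J(\theta_k)\|-\xi_k,\tag{12}$$
where $\xi_k=\gamma_k(2\|e_k\|+\beta)+L\gamma_k^2/2+2\delta$. By (11), $\|\xi_k\|_{L^2}=\mathcal O(Mk^{-3/2})$.

**Staying in the superlevel set.** Let $Y=\sum_{k_0<k<K}\xi_k$. The triangle inequality gives $\|Y\|_{L^2}=\mathcal O(M/\sqrt{k_0})$. By Chebyshev's inequality,
$$\Pr(Y>c)=\mathcal O\Big(\frac{M^2}{c^2k_0}\Big)=\mathcal O\Big(\frac M{c\sqrt K}\Big).$$
The parameter does not move in the first $k_0$ epochs. So on the event $\{Y\le c\}$, (12) gives $J(\theta_k)\ge J(\theta_1)-c$ for every $k\le K$, and (7) holds at every iterate.

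**Summing the gaps.** Put $x_k=J^*-J(\theta_k)-\sqrt{\epsilon_{\rm bias}}\le1$ and $x_k^+=\max(x_k,0)$. On $\{Y\le c\}$, (7) and (12) imply
$$x_{k+1}\le\frac{k-1}{k+1}x_k+\xi_k\qquad(k_0<k<K).$$
Multiply by $k(k+1)$ and telescope. Off this event, use $x_{k+1}\le1$. For $k_0\le k<K$ we obtain
$$x_{k+1}^+\le\frac{k_0(k_0+1)+\sum_{k_0<j\le k}j(j+1)\xi_j}{k(k+1)}+\mathbf 1\{Y>c\}.$$
The part involving the $\xi_j$ has expectation $\mathcal O(M/\sqrt k)$. Bounding each of the first $k_0$ gaps by $1$, we find
$$\sum_{k\le K}\mathbb E[x_k^+]\le2k_0+1+\mathcal O(M\sqrt K)+K\Pr(Y>c)=\mathcal O(M\sqrt K/c).$$

**Regret.** By (8), $J(\hat\theta_k)\ge J(\theta_k)-3Gt_{\rm mix}\gamma_{k-1}$, where $\gamma_0=0$. Also, $\sum_{k<K}\gamma_k\le2\kappa\ln T$. The first sum in (9) therefore has expectation at most
$$T\sqrt{\epsilon_{\rm bias}}+2n\sum_{k\le K}\mathbb E[x_k^+]+\mathcal O(\kappa Gn^2).$$
Lemma 2, with $\Lambda=6\kappa\ln T$, bounds the expectation of the second sum by $\mathcal O(\kappa Gn\sqrt T)$. Since $\kappa Gn\le M$, $n\le T$ and $K\le T/n$, every remainder term is $\mathcal O(M\sqrt{nT}/c)$. ∎
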